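# How Much Modularity Does a Power Law Force?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh and Thai showed that a power-law degree sequence guarantees some modularity, however the edges are placed. We ask how much, and determine the order of the least possible modularity for every exponent $\beta>0$ except one critical value $\beta^*\in[0.19,0.27]$. For a network with degrees $d_i$ and $m$ edges, the answer is $\Theta(\sum_i\sqrt{d_i}/m)$ above $\beta^*$ and $\Theta(1)$ below it. The earlier guarantee is therefore tight exactly when $\beta>3/2$, and we improve it by a polynomial factor when $\beta<3/2$. The main step shows that uneven degrees themselves create modularity. The same step proves that every large $n$-node network with well-spread degrees and maximum degree at most $\sqrt{(1-\varepsilon)m}$ has modularity $\Omega(n^{-1/2})$, whereas regular networks can have modularity $O(n^{-2/3})$.

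## I. Introduction

Social, technological and biological networks are routinely summarized by their communities, and a division into communities is most often scored by its *modularity* [1]. A positive score need not reflect any organization, since random graphs have one too [2]. To interpret the score of a network, one should know how much of it was unavoidable given the degrees.

Dinh and Thai [3] gave such a guarantee for the power-law model of Aiello, Chung and Lu [4]. Their *Following Algorithm* attaches each leaf to its neighbor. It obtains modularity $\Omega(n/m)$ on every network with $n$ nodes, $m$ edges and exponent $\beta>1$. They used this bound as a step toward approximation algorithms. It also raises an extremal question which, to our knowledge, has not been studied: *among all networks with a given power-law degree sequence, how small can the maximum modularity be?*

For $\beta>2$ the answer is of constant order, and later work concentrates on that range [5], [6]. Building on a bisection method of Alon [7], Agdur, Kamčev and Skerman [6] proved the bound $\Omega(\sqrt{n/m})$ for sparse networks in which most edge ends lie at nodes of roughly average degree. They also proved a bound whose main term has order $\sum_i\sqrt{d_i}/m$ when the maximum degree is below $(n/6)^{1/9}$. Neither result applies when $\beta\le2$.

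For $\beta<2$ the network has a dense core, and there the natural guess $\sum_i\sqrt{d_i}/m$ is false for general degree sequences. Räty, Sudakov and Tomon [8] pointed out that certain strongly regular graphs [9] have degree about $n/3$ and second eigenvalue $O(n^{1/3})$. Their modularity is $O(n^{-2/3})$, far below the guessed $n^{-1/2}$. The lower bounds in [8] and in the recent papers [10], [11] concern *positive discrepancy*, which compares edge counts with a constant density. That quantity corresponds to modularity in regular graphs, but uneven degrees make it large even when the modularity is zero.

In this paper we show that a power law rules out such examples. Table I gives the resulting answer.

**Table I.** Least modularity of a power-law network with maximum degree $\Delta$.

| Exponent | Guarantee in [3] | True order |
|---|---|---|
| $\beta>2$ | $1$ | $1$ |
| $\beta=2$ | $1/\log\Delta$ | $1/\log\Delta$ |
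| $3/2<\beta<2$ | $\Delta^{\beta-2}$ | $\Delta^{\beta-2}$ |
| $\beta=3/2$ | $\Delta^{-1/2}$ | $\Delta^{-1/2}\log\Delta$ |
| $1<\beta<3/2$ | $\Delta^{\beta-2}$ | $\Delta^{-1/2}$ |
| $\beta^*<\beta\le1$ | none | $\Delta^{-1/2}$ |
| $0<\beta<\beta^*$ | none | $1$ |

Our second contribution is a guarantee of $\Omega(n^{-1/2})$ for general networks with uneven degrees, which is tight for dense networks. Both results use the Schur product theorem, following its use for the second eigenvalue in [8], [10] and the related arguments of Balla [12] and Ihringer [13]. Our new observation is that the entrywise square of the modularity matrix contains a negative term that vanishes only for regular graphs. A telescoping sum isolates this term.

**Organization.** Section II fixes notation. Section III analyzes a semidefinite rounding algorithm and proves the guarantee for uneven degrees. Section IV proves the bounds in Table I. Section V discusses consequences and the remaining gaps.

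## II. Preliminaries

Networks are simple undirected graphs without isolated nodes. We write $A$ for the adjacency matrix and $\Delta$ for an upper bound on the degrees $d_i$. Put
$$f_i=\frac{d_i}{\sqrt{2m}},\qquad R=\sum_i\sqrt{d_i},\qquad \operatorname{vol}(S)=\sum_{i\in S}d_i .$$
The *modularity matrix* is $B=A-ff^T$. Its rows sum to zero, $\sum_j|B_{ij}|\le2d_i$, and $-\operatorname{tr}B=\|f\|_2^2\le\Delta$.

The modularity of a division is $\frac1{2m}\sum B_{ij}$, summed over ordered pairs in a common community, including $i=j$. Its maximum is $Q_{\rm opt}$. The *forced modularity* $Q_{\min}$ of a degree sequence is the minimum of $Q_{\rm opt}$ over all networks with exactly those degrees.

Let $q(x)=x^TBx/2m$. A sign vector $x$ describes a division into two communities, of modularity $q(x)/2$. Two communities attain at least half of the optimum [3, Lemma 1], so
$$Q_{\rm opt}\le\max_{x\in\{\pm1\}^n}q(x).\tag{1}$$
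Conversely, replacing $x\in[-1,1]^n$ by independent signs with means $x_i$ changes only the diagonal terms in expectation. Hence
$$q(x)\le2Q_{\rm opt}+\Delta/2m\qquad\text{for }x\in[-1,1]^n.\tag{2}$$

Products of vectors are taken coordinatewise, and $\circ$ denotes the entrywise product of matrices. Means and variances are weighted by degree:
$$\langle y\rangle=\frac1{2m}\sum_i d_iy_i,\qquad \operatorname{Var}(y)=\langle y^2\rangle-\langle y\rangle^2 .$$
Adding a constant to $y$ does not change $q(y)$. If $\langle y\rangle=0$, then $|y^TBy|=|y^TAy|\le\sum_i d_iy_i^2$. Thus for every $y$,
$$|q(y)|\le\operatorname{Var}(y).\tag{3}$$

## III. Semidefinite Programming Based Algorithm

### A. The Penalized Program and Its Rounding

Rounding the usual semidefinite relaxation can lose a logarithmic factor. We avoid this loss by charging the rounding error to the objective:
$$\begin{aligned}\text{maximize}\quad&\frac1{2m}\sum_{i\ne j}\big(B_{ij}X_{ij}-|B_{ij}|\,|X_{ij}|^3\big)\\ \text{subject to}\quad&X\succeq0,\qquad X_{ii}=1\ \text{ for all } i.\end{aligned}\tag{4}$$
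Let $\nu$ be the optimal value. The choice $X=I$ and the inequality $t-t^3\le1/2$ on $[0,1]$ show that $0\le\nu\le1$. The objective is concave, so (4) can be solved to any inverse polynomial accuracy in polynomial time.

We use the rounding of Goemans and Williamson [14]: draw a centered Gaussian vector with covariance $X$ and let $x$ be its vector of signs. Then $\mathbb E\,x_ix_j=\frac2\pi\arcsin X_{ij}$.

**Lemma 1.** *Rounding a feasible solution of value $\nu'$ gives expected modularity at least $\nu'/\pi-\Delta/4m$.*

*Proof.* The Taylor coefficients of $\arcsin$ are nonnegative, so $|\arcsin t-t|\le(\frac\pi2-1)|t|^3\le|t|^3$ on $[-1,1]$. Therefore $\mathbb E\,q(x)\ge2\nu'/\pi+\operatorname{tr}B/2m$. ∎

### B. Squaring the Modularity Matrix

Define $s(y)=y^T(B\circ B)y/2m$. We first show that when $\nu$ is small, $q$ is almost nonpositive and $s$ is almost nonnegative. This step serves a similar purpose to the transfer from eigenvalues to discrepancy in [10].

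**Lemma 2.** *Suppose $\Delta^2\le4m$. Let $0<\eta<1$ and $\theta=\nu^2\Delta/\eta+25\nu^{2/3}$. There is a set $W$ with $\operatorname{vol}(W)\le2m\eta$ such that every $y\in[-1,1]^n$ satisfies*
$$q(y)\le\theta,\qquad s(y)\ge-\theta-8\eta .$$
*If $y$ vanishes on $W$, then $s(y)\ge-\theta$.*

*Proof.* Let $X$ be optimal and put $\Gamma=\frac1{2m}\sum_{i\ne j}|B_{ij}||X_{ij}|^3$. The gradient of the objective at $X$ is $M/2m$, where
$$M_{ii}=0,\qquad M_{ij}=B_{ij}-3|B_{ij}||X_{ij}|X_{ij}\quad(i\ne j).$$
The feasible set is convex, so $X$ also maximizes $\operatorname{tr}(MX')$ over feasible $X'$. This maximum equals $2m(\nu-2\Gamma)$. Taking $X'=I$ shows that it is nonnegative, so $\Gamma\le\nu/2$.

Since $I$ is strictly feasible, semidefinite duality gives a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_i)$ with
$$\Lambda-M\succeq0,\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i\le2m\nu .$$
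By Hölder's inequality and $\sum_{i,j}|B_{ij}|\le4m$,
$$\frac1{2m}\sum_{i\ne j}|M_{ij}-B_{ij}|\le3\cdot2^{1/3}\,\Gamma^{2/3}\le\tfrac52\nu^{2/3}.\tag{5}$$
The diagonal of $B$ is negative, so $q(y)\le\nu+\frac52\nu^{2/3}\le\theta$.

By the Schur product theorem,
$$(\Lambda-M)\circ(\Lambda-M)=\Lambda^2+M\circ M\succeq0.$$
The assumption $\Delta^2\le4m$ gives $|B_{ij}|\le2$, and hence $|M_{ij}+B_{ij}|\le10$. Using (5) and dropping the nonnegative diagonal of $B\circ B$, we obtain
$$s(y)\ge-\frac1{2m}\sum_i\lambda_i^2y_i^2-25\nu^{2/3}.$$

Let $W=\{i:\lambda_i>\nu\Delta/\eta\}$. Then $|W|\le2m\eta/\Delta$, so $\operatorname{vol}(W)\le2m\eta$. If $y$ vanishes on $W$, then $\sum_i\lambda_i^2y_i^2\le2m\nu^2\Delta/\eta$, and so $s(y)\ge-\theta$. For general $y$, setting the coordinates in $W$ to zero changes $s(y)$ by at most $\frac1m\sum_{i\in W}\sum_jB_{ij}^2\le8\eta$. ∎

The next lemma shows that these two properties conflict with uneven degrees. Let $Ty=fy-\langle fy\rangle\mathbf 1$.

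**Lemma 3.** *If $\langle y\rangle=0$, then for every integer $r\ge1$,*
$$\langle fy\rangle^2\le q(y)+2^r\operatorname{Var}(T^ry)-\sum_{k=0}^{r-1}2^ks(T^ky).$$

*Proof.* Since $A_{ij}^2=A_{ij}$, we have
$$B_{ij}^2=(1-2f_if_j)B_{ij}+f_if_j-f_i^2f_j^2 .$$
Multiply by $z_iz_j/2m$ and sum over $i,j$. For every $z$ with $\langle z\rangle=0$ this gives
$$s(z)=q(z)-2q(Tz)-\langle fz\rangle^2 .$$
Every $T^ky$ has mean zero. Apply the identity to $T^ky$, multiply by $2^k$, and sum:
$$\sum_{k<r}2^ks(T^ky)=q(y)-2^rq(T^ry)-\sum_{k<r}2^k\langle f\,T^ky\rangle^2 .$$
Keep only the term $k=0$ of the last sum and use (3). ∎

### C. Performance Guarantee for Uneven Degrees

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that every network with $m$ sufficiently large,*
$$\Delta^2\le(1-\varepsilon)m\qquad\text{and}\qquad\operatorname{Var}(d)\ge\varepsilon\Delta^2$$
*has $Q_{\rm opt}\ge c\sqrt{\Delta/m}\ge c/\sqrt n$. A randomized polynomial-time algorithm attains this bound in expectation.*

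*Proof.* Put $\tau=\sqrt{\Delta/m}$ and $\rho=\Delta/\sqrt{2m}$. Then $\tau\le m^{-1/4}$, $0\le f_i\le\rho$, and $\tau^2\Delta=2\rho^2\le1-\varepsilon$.

**Case $\rho^4\le\tau$.** Here the construction of [8, Section 3] suffices. Let $t=\tau/8$ and $H=I+tA$. Let $x$ be the sign vector of $Hg$, where $g$ is a standard Gaussian vector.

The covariance matrix $H^2$ has nonnegative entries. Its diagonal lies in $[1,2]$, and its entries on edges are at least $2t$. Since $\frac2\pi u\le\frac2\pi\arcsin u\le u$ on $[0,1]$, we get $\mathbb E\,x_ix_j\le(H^2)_{ij}$ for all pairs, and $\mathbb E\,x_ix_j\ge2t/\pi$ on edges. Also $\|Hf\|_2^2\le(1+t\Delta)^2\Delta$. Hence
$$\mathbb E\,q(x)\ge\frac{2t}\pi-\frac{(1+t\Delta)^2\Delta}{2m}\ge\frac\tau{4\pi}-\tau^2-\frac{\rho^4}{16}=\Omega(\tau).$$

**Case $\rho^4>\tau$.** Choose first $r$ and then $\eta\in(0,\varepsilon)$, depending only on $\varepsilon$, so that
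$$(\varepsilon-\eta)^2>6\eta+2(1-\varepsilon)^{r-1}+7\cdot4^r\eta.\tag{6}$$
As $\Delta/4m=\tau^2/4$, by Lemma 1 it suffices to prove $\nu>\eta\tau$. Suppose otherwise and apply Lemma 2. In this case $\tau^{2/3}\le\tau^{1/6}\rho^2$, so for large $m$ we have $\theta\le3\eta\rho^2\le2\eta$.

Let $\bar f$ be the degree-weighted mean of $f$ outside $W$. Set $y_i=(f_i-\bar f)/\rho$ outside $W$, and $y_i=0$ on $W$. Then $\langle y\rangle=0$, $\|y\|_\infty\le1$, and
$$\rho\langle fy\rangle=\frac1{2m}\sum_{i\notin W}d_i(f_i-\bar f)^2\ge\operatorname{Var}(f)-\eta\rho^2\ge(\varepsilon-\eta)\rho^2 .$$

We now bound the right side of Lemma 3.

- Since $y$ vanishes on $W$, we have $q(y)-s(y)\le2\theta\le6\eta\rho^2$.
- If $\langle z\rangle=0$, then $\operatorname{Var}(Tz)\le\rho^2\operatorname{Var}(z)$. Thus $2^r\operatorname{Var}(T^ry)\le(2\rho^2)^r\le2\rho^2(1-\varepsilon)^{r-1}$.
- We have $\|T^ky\|_\infty\le(2\rho)^k$. For $k\ge1$, Lemma 2 therefore gives $-2^ks(T^ky)\le10\eta(8\rho^2)^k\le20\cdot4^k\eta\rho^2$. Over $1\le k<r$ these terms sum to at most $7\cdot4^r\eta\rho^2$.

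Substituting in Lemma 3 and dividing by $\rho^2$ contradicts (6). ∎

Both hypotheses are needed. The regular graphs mentioned in the introduction have $\Delta^2\sim\frac23m$, and by (1) their modularity is $O(n^{-2/3})$. A complete bipartite graph with sides in ratio $1+\varepsilon$ has $\Delta^2=(1+\varepsilon)m$ and $\operatorname{Var}(d)=\Omega(\Delta^2)$. Its modularity matrix is negative semidefinite, so $Q_{\rm opt}=0$.

## IV. Forced Modularity in Power-law Networks

### A. Power-law Sequences

In the model of [4], there are $e^\alpha/j^\beta=(\Delta/j)^\beta$ nodes of degree $j$, for $1\le j\le\Delta=e^{\alpha/\beta}$. These counts are treated as real numbers in [3]. We make that convention precise by rounding cumulatively. Let $N_k$ be the number of nodes of degree at least $k$. A *power-law sequence* has degrees in $\{1,\dots,\Delta\}$, an even sum, and
$$\Big|N_k-\sum_{j=k}^\Delta(\Delta/j)^\beta\Big|\le1\qquad(1\le k\le\Delta).$$
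Throughout, $\beta>0$ is fixed, the integer $\Delta$ tends to infinity, and implied constants may depend on $\beta$. Summation by parts gives
$$2m\sim\begin{cases}\zeta(\beta-1)\Delta^\beta&\beta>2\\ \Delta^2\ln\Delta&\beta=2\\ \Delta^2/(2-\beta)&\beta<2,\end{cases}\qquad R\sim\begin{cases}\zeta(\beta-\frac12)\Delta^\beta&\beta>\frac32\\ \Delta^{3/2}\ln\Delta&\beta=\frac32\\ \Delta^{3/2}/(\frac32-\beta)&\beta<\frac32.\end{cases}\tag{7}$$

**Proposition 1.** *For large $\Delta$, every power-law sequence is the degree sequence of a network.*

*Proof.* Sort the degrees as $d_1\ge d_2\ge\cdots$, and let $h$ be the largest index with $d_h\ge h$. By the Erdős–Gallai theorem [15], it suffices to show that $\sum_{k\le j}(N_k-d_k-1)\ge0$ for all $j\le h$.

We have $N_h\ge h\ge N_{h+1}$, so $h/\Delta$ tends to the root $t\in(0,1)$ of $\int_t^1u^{-\beta}du=t$. All terms $(\Delta/j)^\beta$ are at least $1$, and for some fixed $\eta>0$ those with $j\le h$ are at least $1+\eta$. For $k\le h$ it follows that
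$$d_k\le2h-k+3,\qquad N_k\ge h+(1+\eta)(h-k)-2 .$$
The required sum is thus at least $j(\eta(h-1)/2-6)\ge0$. ∎

For $\beta<2$, write $b=2-\beta$. Divide $[0,1]$ into intervals $I_i$ of length $d_i/2m$, arranged in order of increasing degree. A vector then becomes a step function, and $\langle\cdot\rangle$ becomes the integral. Nodes of degree at most $t\Delta$ occupy length $t^b+o(1)$. Since $f$ is monotone,
$$f(u)\longrightarrow\phi(u):=\sqrt b\,u^{1/b}\qquad\text{uniformly on }[0,1].\tag{8}$$

### B. Lower Bounds

For $\beta\ge3/2$, the low-degree nodes supply the modularity. We let each of them follow a vote of its neighbors, which is a standard device in discrepancy theory [16].

> **Voting Algorithm** (Parameter: a set $L$ of nodes)
>
> i. Give each node $j\notin L$ an independent uniform sign $x_j$.
>
> ii. Give each $v\in L$ the sign of $\sum_{j\notin L}B_{vj}x_j$, breaking ties arbitrarily.
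>
> iii. Return the better of this division and the division into $L$ and its complement.

**Lemma 4.** *Suppose $d_v\Delta\le m$ for all $v\in L$, and let $z=\operatorname{vol}(L)^2/2m$. The expected modularity of the output is at least*
$$\frac1{6m}\Big(\frac1{\sqrt2}\sum_{v\in L}\sqrt{d_v}-3z-\Delta\Big).$$

*Proof.* Let $\ell_v$ be the number of neighbors of $v$ in $L$, and put $\ell=\sum_{v\in L}\ell_v$. For $v\in L$, we have $B_{vj}\ge1/2$ whenever $vj$ is an edge. Khintchine's inequality $\mathbb E|\sum_ja_jx_j|\ge\|a\|_2/\sqrt2$ [17] gives
$$2\,\mathbb E\Big|\sum_{j\notin L}B_{vj}x_j\Big|\ge\frac{\sqrt{d_v-\ell_v}}{\sqrt2}\ge\frac{\sqrt{d_v}}{\sqrt2}-\ell_v .$$
Pairs outside $L$ contribute at least $-\Delta$ to $\mathbb E\,x^TBx$, and pairs inside $L$ contribute at least $-\ell-z$. The modularity $Q'$ of the first division therefore satisfies
$$4m\,\mathbb E\,Q'\ge\frac1{\sqrt2}\sum_{v\in L}\sqrt{d_v}-2\ell-z-\Delta .$$
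The second division has modularity $Q''=(\ell-z)/m$. The better of the two has modularity at least $(4Q'+2Q'')/6$. ∎

**Theorem 2.** *For every $\beta>0$, every power-law network has $Q_{\rm opt}=\Omega(R/m)$. A randomized polynomial-time algorithm attains this bound in expectation.*

*Proof.* We treat three ranges of $\beta$, using (7) in each.

**Case $\beta>3/2$.** Let $L$ consist of $\lfloor\Delta^\beta/10\rfloor$ leaves. Then $z\le\Delta^\beta/100$, and Lemma 4 gives $\Omega(\Delta^\beta/m)$.

**Case $\beta=3/2$.** Let $L$ consist of the nodes of degree at most $\sqrt\Delta$. Then $\sum_{v\in L}\sqrt{d_v}\sim R/2$ and $\operatorname{vol}(L)=O(\Delta^{7/4})$. Hence $z=O(\Delta^{3/2})=o(R)$, and Lemma 4 gives $\Omega(R/m)$.

**Case $\beta<3/2$.** Theorem 1 does not apply, because $\Delta^2/m\to2b>1$. We instead use Lemma 3 with a vector supported on nodes of relatively small degree.

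By Lemma 1 it suffices to prove $\nu=\Omega(\Delta^{-1/2})$. Suppose that $\nu\sqrt\Delta\to0$ along some sequence of networks. Since $b<2$, eventually $\Delta^2\le4m$. Apply Lemma 2 with $\eta=\nu\sqrt\Delta+1/\Delta$. Both $\eta$ and $\theta$ tend to zero.

Fix $\delta\in(0,1/2)$. Let $Y$ equal $-1$ on $[0,\delta]$, $1$ on $(\delta,2\delta]$, and $0$ elsewhere. Let $y_i$ be the average of $Y$ on $I_i$. Then $\langle y\rangle=0$ and $y\to Y$ in $L^2$. The vectors $y$ and $Ty$ are uniformly bounded, so Lemmas 2 and 3 with $r=2$ give
$$\langle fy\rangle^2\le4\operatorname{Var}(T^2y)+o(1).$$
By (8), $\langle fy\rangle$ tends to
$$a=\int_0^1\phi Y=\sqrt b\;\frac{2^{1+1/b}-2}{1+1/b}\;\delta^{1+1/b}>0 .$$
Up to an additive constant, $T^2y=f^2y-\langle fy\rangle f$. Passing to the limit and using the triangle inequality, we obtain
$$a\le2\|\phi^2Y\|_2+2a\sqrt{\operatorname{Var}(\phi)} .$$
Now $\|\phi^2Y\|_2\le b(2\delta)^{2/b+1/2}$, and
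$$\operatorname{Var}(\phi)=\frac{b^2}{(b+2)(b+1)^2}\le\frac b{4(b+2)}\le\frac18 .$$
Consequently $(1-1/\sqrt2)\,a\le2b(2\delta)^{2/b+1/2}$. Since $b<2$, we have $2/b+1/2>1+1/b$. The inequality therefore fails for small $\delta$, a contradiction. ∎

### C. Networks with the Least Modularity

Upper bounds for random graphs with given *expected* degrees appear in [6]. We need exact degrees, and an error of order $R$.

**Lemma 5.** *Fix $\eta>0$. Consider sequences of positive integers $d_i\le\Delta$ with even sum $2m$ and $R=o(m)$. Suppose that*

1. *every set of at most $\Delta+1$ nodes has volume at most $(1-\eta)2m$, and*
2. *some symmetric matrix $P\preceq ff^T$ has row sums $d_i$ and entries satisfying $\eta f_if_j\le P_{ij}\le1$.*

*Then $Q_{\min}=O(R/m)$.*

*Proof.* Write $\|Z\|=\max_{x,y\in[-1,1]^n}x^TZy$. Gittens and Tropp [18, Corollary 2] proved that a matrix $Z$ with independent centered entries satisfies
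$$\mathbb E\|Z\|\le2\sum_i\Big(\sum_j\mathbb EZ_{ij}^2\Big)^{1/2}+2\sum_j\Big(\sum_i\mathbb EZ_{ij}^2\Big)^{1/2}.$$
Join each pair $i<j$ independently with probability $P_{ij}$, and let $A'$ be the adjacency matrix. Applying the bound to the strict upper triangle of $A'-P$ gives $\mathbb E\|A'-P\|\le8R+\operatorname{tr}P\le9R$. Fix an outcome with $\|A'-P\|\le9R$. Its degrees satisfy $\sum_i|d_i'-d_i|\le9R$.

While some $d'_i$ exceeds $d_i$, delete an edge at $i$. This takes at most $9R$ deletions and never increases $\sum_i|d'_i-d_i|$. The remaining total deficit is even. We remove it in at most $9R/2$ steps, each changing three edges, so that $\|A'-P\|\le54R$ holds throughout.

In one step, choose deficient nodes $u$ and $v$, allowing $u=v$ if its deficit is at least two. Let $S$ and $S'$ be the complements of their current closed neighborhoods. By the two hypotheses,
$$\mathbf 1_S^TA'\mathbf 1_{S'}\ge2m\eta^3-54R>0 .$$
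So there is an edge $ij$ with $i\in S$ and $j\in S'$. Replace it by $ui$ and $vj$. The graph stays simple and the deficit drops by two.

The final network has degrees $d_i$. Since $P\preceq ff^T$, inequality (1) gives $Q_{\rm opt}\le54R/2m$. ∎

**Corollary 1.** *A degree sequence satisfying the hypotheses of Theorem 1 and $\Delta\ge\varepsilon n$ has $Q_{\min}=\Theta(n^{-1/2})$.*

*Proof.* Here $m\ge\varepsilon^2n^2$ and $R\le n^{3/2}$, and eventually $\Delta(\Delta+1)\le m$. Apply Theorem 1, and Lemma 5 with $P=ff^T$. ∎

For power laws with $\beta<1$, some entries of $ff^T$ exceed one, so another matrix $P$ is needed. Call $\beta\in(0,2)$ *admissible* if there is a symmetric measurable $K:[0,1]^2\to[0,\infty)$ such that

- (a) $\int K(u,v)\,dv=1$ for almost every $u$;
- (b) $\iint K(u,v)h(u)h(v)\,du\,dv\le(\int h)^2$ for every bounded measurable $h$;
- (c) $\phi(u)\phi(v)K(u,v)\le1$ almost everywhere.

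As $\beta$ increases, $\phi$ decreases pointwise, so admissibility is preserved. Let $\beta^*$ be the infimum of the admissible exponents.

Any such $K$ is at most $2$ almost everywhere. Indeed, the kernel $1-K$ is positive semidefinite by (b), and it is at most $1$ pointwise. Cauchy–Schwarz then gives $|\iint_{S\times S'}(1-K)|\le|S||S'|$ for all measurable $S,S'$.

**Lemma 6.** $0.19\le\beta^*\le0.27$.

*Proof.* For $b>1$ and $\kappa\ge1$, let
$$J(\kappa)=\int_0^1\min\Big\{\kappa,\frac1{b\,v^{1/b}}\Big\}dv=\frac1{b-1}\Big(1-\frac{(b\kappa)^{1-b}}b\Big).$$
Thus $J(\kappa)\ge1$ exactly when $(b\kappa)^{1-b}\le b(2-b)$.

If $\beta<1$ is admissible, combine (a), (c) and $K\le2$, and let $u\to1$. This gives $J(2)\ge1$. For $b=1.81$ the condition fails, because $3.62^{-0.81}>0.35>1.81\cdot0.19$. Hence $\beta^*\ge0.19$.

Now take $b=1.73$ and $a=\sqrt{1-1/b}$. Then $b(1+a)>2.85$ and $2.85^{-0.73}<0.466<1.73\cdot0.27$, so $J(1+a)\ge1$. Since $J(1)<1$, some $\kappa\in(1,1+a]$ has $J(\kappa)=1$. Define
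$$g(u)=\min\{b\kappa,u^{-1/b}\},\qquad\psi=\frac{1-g/b}a,\qquad K(u,v)=1-\psi(u)\psi(v).$$
The function $\psi$ has mean zero and takes values in $[-1,a]$. So $K\ge0$, and (a) and (b) hold. Since $g\ge1$,
$$K(u,v)=\frac{g(u)g(v)}b-\frac{(g(u)-1)(g(v)-1)}{b-1}\le\frac1{\phi(u)\phi(v)},$$
which is (c). Hence $0.27$ is admissible. ∎

**Theorem 3.** *Power-law sequences satisfy*
$$Q_{\min}=\begin{cases}\Theta(R/m)&\text{if }\beta>\beta^*,\\ \Theta(1)&\text{if }0<\beta<\beta^*.\end{cases}$$

*Proof.* For $\beta>\beta^*$, the lower bound is Theorem 2.

**Case $\beta\ge2$.** If $\beta>2$, then $Q_{\rm opt}\le1=O(R/m)$. If $\beta=2$, then $\Delta^2=o(m)$ and $R=o(m)$, so Lemma 5 applies with $P=ff^T$.

**Case $\beta^*<\beta<2$.** Again $R=o(m)$, and we check the two hypotheses of Lemma 5. Choose $t>0$ with $\int_t^1u^{-\beta}du>1$. More than $\Delta+1$ nodes have degree above $t\Delta$, while the other nodes carry a fraction $t^b+o(1)$ of the volume. This gives the first hypothesis for small $\eta$.

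For the second, choose an admissible $\beta_0<\beta$ with kernel $K_0$, and let $b_0=2-\beta_0>b$. Decrease $\eta$ so that $b/b_0+2\eta<1$, and put
$$K=(1-\eta)K_0+\eta,\qquad P_{ij}=2m\iint_{I_i\times I_j}K .$$
By (a) the row sums of $P$ are $d_i$, and by (b) we have $P\preceq ff^T$. The entry $P_{ij}$ is the average of $f(u)f(v)K(u,v)$ over $I_i\times I_j$, so $P_{ij}\ge\eta f_if_j$. Condition (c) at $\beta_0$ gives $\phi(u)\phi(v)K_0(u,v)\le b/b_0$. By (8) and $K\le2$,
$$P_{ij}\le b/b_0+2\eta+o(1)\le1 .$$

**Case $\beta<\beta^*$.** Suppose that $Q_{\rm opt}\to0$ along a sequence of power-law networks $G$. Let $K_G$ equal $A_{ij}/(f_if_j)$ on $I_i\times I_j$. Each $K_G$ is symmetric, nonnegative, and satisfies (a).

By (8), these kernels are eventually bounded on each square $[\delta,1]^2$. By weak-* compactness and a diagonal argument, a subsequence converges weak-* on all these squares to a symmetric kernel $K\ge0$ satisfying (c). By (a), each $K_G$ has mass at most $2\delta$ outside $[\delta,1]^2$. The convergence therefore holds against every bounded function on $[0,1]^2$, and $K$ satisfies (a).

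Finally, let $|h|\le1$ and let $x_i$ be the average of $h$ on $I_i$. By (2),
$$\iint K_G(u,v)h(u)h(v)\,du\,dv-\Big(\int h\Big)^2=q(x)\le2Q_{\rm opt}+\frac\Delta{2m}\longrightarrow0 .$$
So $K$ satisfies (b), and $\beta$ is admissible. This contradicts $\beta<\beta^*$. ∎

Together with (7), Theorem 3 gives Table I.

## V. Discussion

We have determined the order of the modularity forced by a power law, and it has three different sources. Above $\beta=3/2$ it comes from the leaves, so the Following Algorithm of [3] already has the best possible worst-case guarantee up to a constant. Between $\beta^*$ and $3/2$ it comes from the uneven degrees in the dense core. Below $\beta^*$ the hubs have too few ways to place their edges, and constant modularity is unavoidable. Above $\beta^*$, no network improves on our random construction by more than a constant factor, in contrast with dense regular graphs.

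Theorem 2 also extends the $O(\log n)$ approximation of [3] from $\beta>1$ to all $\beta>0$. That algorithm returns modularity $\Omega(Q_{\rm opt}/\log n)-\sum_id_i^2/8m^2$. For $\beta\le1$ the subtracted term is $O(1/\Delta)$, while $Q_{\rm opt}=\Omega(\Delta^{-1/2})$ and $\log n=O(\log\Delta)$.

Some questions remain open. We characterize $\beta^*$ by a convex feasibility problem but have no closed form for it, and we do not determine the order of $Q_{\min}$ at $\beta=\beta^*$. We have shown Theorem 1 to be tight only for dense sequences. The leading constants in Table I are also unknown.
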